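# Lower Bounds on the Radius of Deterministic Ruling Sets in Virtual Graphs under Limited Bandwidth

Claude

*Autonomous unpublished manuscript*

## Abstract

An *$r$-ruling set* of a graph is an independent set that has a member within distance $r$ of every vertex. Elkin and Matar [EM20] derandomized parallel hopsets by computing ruling sets of logarithmic radius in *virtual* graphs, such as powers $G^k$, whose edges are never listed. With randomness, radius $1$ is easy to achieve.

We prove that in the CONGEST model no constant radius can be achieved deterministically in polylogarithmic time for all $k$. For every fixed $r$ and every fixed $k\ge 100r4^r$, computing an $r$-ruling set of $G^k$ deterministically requires $N^{\Omega(1)}$ rounds on $N$-vertex networks. For $k$ up to polylogarithmic, deterministic polylogarithmic time forces radius $\Omega(\log k)$, which reaches $\Omega(\log\log N)$.

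We obtain tight bounds for deterministic algorithms that, as in [EM20], access an $n$-vertex virtual graph only through polylogarithmically many explorations. The optimal radius is $\Theta(\log n/\log\log n)$ if an exploration reports polylogarithmically many neighbors per vertex. It is exactly $\lceil 1/\rho\rceil$ if an exploration reports $\tilde O(n^\rho)$ neighbors, for constant $0<\rho<1$. All the bounds are unconditional.

## 1 Introduction

### 1.1 Ruling Sets in Virtual Graphs

Many constructions of spanners and hopsets grow clusters around randomly sampled centers. Elkin and Matar [EM19, EM20] showed that the centers can instead be taken from a ruling set. In [EM20] this gave deterministic hopsets and approximate shortest paths in polylogarithmic time and $\tilde O(|E|\cdot n^\rho)$ work.

Their ruling set is computed in a virtual graph, where two clusters are adjacent if a short path with few hops joins them. With singleton clusters and unit weights, this is the power $G^k$, in which vertices at distance at most $k$ are adjacent. The exponent $k$ may be polylogarithmic. The virtual graph can be much denser than $G$, so it is accessed by passing short messages along the edges of $G$.

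The radius obtained in [EM20, Appendix B] is $2\log n$. It enters the growth of the cluster radii in every phase, and accounts for one of the two logarithmic factors in the base of the hopbound. We ask how far this radius can be reduced.

In the CONGEST model, on an $N$-vertex network, the following is known.

- Luby's randomized algorithm [Lub86] finds a $1$-ruling set of $G^k$ in $O(k\log N)$ rounds.
- The deterministic algorithm of [AGLP89, SEW13, KMW18], which is the one used in [EM20], gives radius $\lceil\log_B N\rceil$ in $O(kB\log_B N)$ rounds, for any $B\ge2$.
- Maus, Peltonen and Uitto [MPU23] achieve radius $k$ deterministically in $\mathrm{poly}(k,\log N)$ rounds.

We show that the radius must grow with $k$. Let $r\ge1$, $k\ge100r4^r$ and $\tau=N^{2^{-(8r+13)}}$. If $N$ is large and $\tau\ge\max\{k,\log N\}$, then no deterministic algorithm computes an $r$-ruling set of $G^k$ in $\tau$ rounds, even with $\tau$-bit messages. In particular, for polylogarithmic $k\ge\log N$, deterministic polylogarithmic time forces radius greater than $\frac19\log\log N$.

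### 1.2 Tree Protocols

We derive this bound from a communication problem on a tree of depth $O(2^r)$. Each leaf holds a graph on a common set of $n$ vertices, and the root must output an $r$-ruling set of the union. The same edge may appear at many leaves.

Our adversary builds one transcript with two properties. It is consistent with an input in which balls of radius $r$ are small. Also, the vertices fall into a few groups, such that every pair within a group is an edge of some consistent input. A correct output then has at most one vertex per group, which is too few to rule the first input.

If a player holds a random graph of density $p$, a conversation of $K$ bits excludes only about $K/p$ pairs. One would like to hand these pairs to a second player at a higher density, and to repeat until the density is $1$. The obstacle is that all players speak in every round, so the second player has already said something about its input.

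We therefore use subtrees as players whose edges can be chosen late. To acquire an edge, a node rewrites the input of one of its children in a way that preserves everything the child has said. A rewrite may change many other edges, and polynomially many children get rewritten. We use the spread lemma to place all of these other edges inside one common sparse random set. Each level of the tree lets us raise the density by a small polynomial factor.

### 1.3 Exploration-Based Algorithms

The algorithm of [EM20] learns about its virtual graph only from explorations, in which each vertex is told a bounded number of its neighbors among chosen sources. For deterministic algorithms that use polylogarithmically many explorations, we determine the optimal radius.

With polylogarithmically many neighbors per answer, it is $\Theta(\log n/\log\log n)$. Thus the ruling set procedure of [EM20] is within a factor $O(\log\log n)$ of optimal in this class. With $\tilde O(n^\rho)$ neighbors per answer, which corresponds to the processor budget of their entire construction, it is exactly $\lceil1/\rho\rceil$.

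These results concern the ruling set step. They are not lower bounds for unrestricted PRAM algorithms, or for hopsets built by other means. In CONGEST, a gap remains between our $\Omega(\log k)$ and the upper bound $O(\min\{k,\log N/\log\log N\})$.

### 1.4 Related Work

The work bound of [EM20] for shortest paths was improved to near-linear by Rozhoň et al. [RGHZL22], using different methods. Lower bounds for ruling sets were proved in the LOCAL model in [BBO22, BBKO22]. Such bounds cannot exceed $k\cdot\mathrm{polylog}\,N$, since with unbounded messages a $1$-ruling set of $G^k$ can be found deterministically in that time [RG20]. Which problems can be derandomized in CONGEST is posed as a major question in [MPU23].

The closest technique is the one-pass streaming adversary of Assadi, Chen and Sun [ACS22], later applied to independent sets by Ye [Ye25]; see also [Did26]. The bound on the number of excluded pairs, and the idea of resampling these pairs at a higher density, come from [ACS22]. The difficulty of detecting duplicated inputs deterministically was exploited by Chakrabarti and Kale [CK16].

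Our Lemma 2.1 combines the idea of [ACS22] with a density-restoring partition [GPW17, KZ24] and the spread lemma [ALWZ21, FKNP21]. The main new ingredient is the recursive rewriting of inputs, which withstands polynomially many rounds. Our upper bounds use standard greedy hitting sets, as in [ACIM99].

### 1.5 Preliminaries

Logarithms are to base $2$, and $[i,j]=\{i,\dots,j\}$. Let $V$ be a set of $n$ vertices, and let $\Pi=\binom V2$. We identify graphs on $V$ with subsets of $\Pi$. A *$p$-sample* of a set contains each element independently with probability $\min\{1,p\}$. Its distribution is denoted $\mu_p$.

The ruling sets of [EM20] are required to have pairwise distances at least $3$. Our lower bounds require only independence, so they apply to that variant too.

**1.5.1 The Computation Models.** In the CONGEST model, the vertices of a network have distinct identifiers and communicate in synchronous rounds. In each round a vertex may send $O(\log N)$ bits to each neighbor. Local computation is free. At the end, each vertex must know whether it belongs to the ruling set.

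The tree $\mathcal T(n,h)$ has a root with $h+1$ children, called *top nodes*, each of height $h$. Every non-root node of height $j\ge1$ has $n^2$ children of height $j-1$. An *input* $\xi$ for a node assigns a graph on $V$ to each leaf of its subtree, and $E(\xi)$ is the union of these graphs.

In each round of a *tree protocol*, the root visits its children in order. A visited node receives a message from its parent, visits its own children in order, and then replies. Every message is a deterministic function of the messages its sender has received, and of its graph if the sender is a leaf. After the last round, the root outputs a subset of $V$.

The *transcript* of a non-root node is the sequence $a_1,b_1,\dots,a_t,b_t$ of messages from its parent and replies to it. An input for the node *fits* the transcript if the subtree, on this input, answers $a_1,\dots,a_t$ by $b_1,\dots,b_t$.

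If a node follows the protocol, then any choice of fitting inputs for its children yields an input that fits its own transcript. At the root, all such choices yield the same output. Both facts follow by induction on the order of the messages.

### 1.6 Outline

Section 2 constructs the adversary for tree protocols. Section 3 analyzes it, concluding with Theorem 3.6 for trees and Theorem 3.7 for CONGEST. Section 4 treats explorations, in Theorems 4.1 and 4.2. Appendix A proves Lemma 2.1. Appendix B derives a tight bound for streams with repeated edges.

## 2 The Adversary

Let $r\ge1$ and $h=2^{r+2}$. Let $n$ exceed a sufficiently large absolute constant, and let $T$ be an integer with
$$\log n\le T\le n^{1/(4h^3)}.\tag{1}$$
Then $4h^3\le\log n\le T$, and $\mathcal T(n,h)$ has at most $n^{2h+1}$ nodes. Fix a protocol on $\mathcal T(n,h)$ with $T$ rounds and messages of $nT$ bits.

For $i\in[0,h]$, set
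$$p_i=n^{i/h-1},\qquad A_i=nT^{4hi+1},\qquad K_i=2T^2A_i.$$
Independently for each $i$, draw a $p_i$-sample $w_i$ of $\Pi$ and independent $(T^4p_i)$-samples $R_{i,1},\dots,R_{i,T+1}$ of $\Pi$. Write
$$W_i(t)=w_i\cup R_{i,1}\cup\dots\cup R_{i,t}.$$
These are the only random choices. All other choices below are made by fixed deterministic rules.

The following lemma, proved in Appendix A, is our tool for rewriting inputs.

**Lemma 2.1.** *Let $P\subseteq\Pi$, let $0<p\le1$, and let $K\ge1$ be an integer. Every family $\mathcal A\subseteq2^P$ can be partitioned into a remainder of $\mu_p$-measure less than $2^{-K}$ and at most $n^{2K}$ pieces. Each piece $\mathcal B$ has a set $J(\mathcal B)\subseteq P$ such that:*

1. *$|J(\mathcal B)|\le6K/p$, and $J(\mathcal B)=\emptyset$ if $p=1$.*
2. *Let $w\in\mathcal B$ and $e\in P\setminus J(\mathcal B)$, and let $R$ be a $(T^4p)$-sample of $\Pi$. With probability at least $1-2^{-T^2}$, some $w'\in\mathcal B$ satisfies $e\in w'\subseteq w\cup R\cup\{e\}$.*

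### 2.1 Constructing the Simulators

By induction on the height $j$, we define a *simulator* for each non-root node $\nu$. It takes a *seed* $w\subseteq\Pi$, and makes one turn per round.

Its *instructions* in turn $t$ are a message $a_t$ and sets
$$\Pi=P_0(t)\supseteq P_1(t)\supseteq\dots\supseteq P_j(t),$$
each of which may only grow with $t$. It returns a reply $b_t$ and sets $L^i_\nu(t)\subseteq P_i(t)$ for $i\in[0,j]$. It may also raise a *flag*, which signals failure. The edges that it may use freely are described by
$$H_i(t)=\bigcup_{i'\le i}\bigl(W_{i'}(t)\cap P_{i'}(t)\bigr),\qquad H_{-1}(t)=\emptyset.$$

The *rank* of a pair $e$ at $\nu$ in turn $t$ is the largest $i\le j$ with $e\in P_i(t)$. For a pair $e$ of rank $i$, we say that:

- $\nu$ *loses* $e$ in this turn if $e\in L^i_\nu(t)$;
- for $j\ge1$, $\nu$ *closes* $e$ in this turn if $e\in L^{\min\{i,j-1\}}_\nu(t)$.

Intuitively, a closed pair can no longer be added by rewriting one child. A lost pair cannot be added even by rewriting the whole subtree. For pairs of rank less than $j$, the two notions coincide.

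The simulator of a leaf takes $w$ as its input, replies according to the protocol, and performs only Step 4 below. It never raises a flag.

In the simulator of an internal node, each child is *active* or *frozen*. Initially all children are active. An active child is played by its own simulator with seed $w_{j-1}$. A frozen child has a fixed input and follows the protocol. Turn $t$ consists of four steps.

**Step 1: Insertion.** Consider one by one the pairs $e\in w\cap P_j(t)$ that $\nu$ has neither inserted nor closed before. Look for an active child and an input $\xi$ that fits its transcript and satisfies
$$e\in E(\xi)\subseteq H_{j-1}(t)\cup\{e\}.$$
If they exist, freeze this child with input $\xi$, and call $e$ *inserted*. Otherwise raise the flag.

**Step 2: Communication.** Play the round at $\nu$ according to the protocol, obtaining $b_t$. Each active child receives the sets $P_0(t),\dots,P_{j-1}(t)$ together with its message.

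**Step 3: Summary.** For each $i<j$, choose $T^3$ active children $\mu$, with repetitions allowed, and let $L^i_\nu(t)$ be the union of their sets $L^i_\mu(t)$. Choose them so that the union contains every pair that lies in $L^i_\mu(t)$ for more than $n^2/(2T)$ active children.

Such a choice exists. At most $\binom n2$ children are ever frozen, so there are active children. A random choice misses a given such pair with probability at most $e^{-T^2/2}<n^{-2}$.

**Step 4: Classification.** The *record* of the simulator lists $\nu$ and, for each turn so far, the instructions, the reply, the flag, and the sets $L^i_\nu$ with $i<j$. The *class* of the record consists of all seeds contained in $P_j(t)$ that produce this record when given its instructions.

Apply Lemma 2.1 to the class, with parameters $P_j(t)$, $p_j$ and $K_j$. The set $w\cap P_j(t)$ belongs to the class. If it lies in a piece $\mathcal B$, set $L^j_\nu(t)=J(\mathcal B)$. Otherwise set $L^j_\nu(t)=\emptyset$, and call the turn *atypical*.

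Steps 1–3 never use $L^j_\nu$, so the definition of the class is not circular.

The *current input* of a leaf simulator is $w$. That of an internal node combines the inputs of its frozen children with the current inputs of its active children.

**Lemma 2.2.** *For every seed and all instructions, the following hold after $t\le T$ turns.*

1. *The current input $\xi$ fits the transcript, contains every pair inserted by $\nu$, and satisfies $E(\xi)\subseteq H_{j-1}(t)\cup(w\cap P_j(t))$.*
2. *The set $L^i_\nu(t)$ is a union of at most $T^{3h}$ sets produced in Step 4 by nodes of height $i$. Hence $p_i|L^i_\nu(t)|\le6T^{3h}K_i$.*
3. *If $j\ge1$ and $\nu$ has not closed $e$, then some active child has not lost $e$. This remains true throughout Step 1 of the next turn.*
4. *These turns, including their classes and pieces, are determined by the instructions, by $w\cap P_j(t)$, and by the sets $w_i\cap P_i(t)$ and $R_{i,t'}\cap P_i(t)$ with $i<j$ and $t'\le t$.*

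*Proof.* Items 1, 2 and 4 follow by induction on $j$. For item 1, the sets $H_{j-1}(t)$ and $P_j(t)$ only grow, and an active child contributes edges from $H_{j-2}(t)\cup(w_{j-1}\cap P_{j-1}(t))\subseteq H_{j-1}(t)$. For item 2, each level multiplies the number of sets by at most $T^3$. For item 4, Steps 1–3 use only the listed data, and Step 4 reruns them with other seeds and the same instructions.

For item 3, a pair of rank $i$ at $\nu$ has rank $\min\{i,j-1\}$ at its children. By Step 3, in a turn in which $\nu$ does not close $e$, at most $n^2/(2T)$ children lose it. So at most $n^2/2$ children have lost $e$. Fewer than $n^2/2$ children are ever frozen. ∎

### 2.2 Running the Root

The root follows the protocol, and each top node is played by its simulator with seed $w_h=\Pi$. We call this execution the *run*. A node is *live* if it is a top node or an active child of a live node. Thus a live node of height $j$ has seed $w_j$.

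The adversary maintains sets $P_0\supseteq\dots\supseteq P_h$, and hands their current values to each visited top node. Initially $P_0=\Pi$ and the other sets are empty.

It also maintains a *load* for each vertex, initially $1$. For $\ell\in[0,r]$, let $\theta_\ell=n^{2^{-\ell}}$. Two vertices are *alike* if their loads exceed the same thresholds among $\theta_1,\dots,\theta_r$.

When a top node returns $L^0,\dots,L^h$, the adversary makes two updates.

1. It adds $\sum_{i<h}p_{i+1}\deg_{L^i}(v)$ to the load of every vertex $v$.
2. Let $U$ be the set of pairs whose endpoints are now alike. For every $i<h$, it adds $L^i\cap U$ to $P_{i+1}$.

The sets remain nested because $L^i\subseteq P_i$. In total there are $(h+1)T\le T^2$ visits to top nodes.

## 3 Analysis of the Construction

We say that the run is *sound up to round $t$* if no live node raises a flag or has an atypical turn in the first $t$ rounds. We first show that the run is likely to be sound, and then bound the balls of its final input.

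### 3.1 Analysis of the Records

The instructions given to a node may depend on its seed, through the rest of the tree. We handle this by a union bound over all records that could occur.

**Lemma 3.1.** *With probability at least $1-1/n$, no live node has an atypical turn.*

*Proof.* We define families $\mathcal P_1,\dots,\mathcal P_h$ of subsets of $\Pi$ inductively. Call a record of height $j$ *admissible* if, for each $i\in[1,j]$, all its sets $P_i$ and $L^{i-1}$ belong to $\mathcal P_i$.

Let $\mathcal J_j$ consist of $\emptyset$ and the sets $J(\mathcal B)$, over all pieces of the classes of admissible records of height $j$. Let $\mathcal P_{j+1}$ consist of all unions of $T^{3h+2}$ sets of the form $J\cap U$. Here $J\in\mathcal J_j$, and $U$ is the set of pairs inside the parts of some partition of $V$.

Every record of a live node is admissible. Indeed, suppose that all sets $P_i$ and $L^{i-1}$ of the run with $1\le i\le j$ belong to $\mathcal P_i$. Then the live nodes of height $j$ have admissible records, so their Step 4 produces members of $\mathcal J_j$. By Lemma 2.2(2) and the update rule, all sets $L^j$ and $P_{j+1}$ of the run belong to $\mathcal P_{j+1}$.

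Next we show by induction that $\log|\mathcal P_i|\le A_i$. Suppose this holds for $i\le j$. The logarithm of the number of admissible records of height $j$ is at most
$$\log(n^{2h+1}T)+T(2nT+1+2hA_j)\le T^2A_j.\tag{2}$$
Therefore $\log|\mathcal J_j|\le T^2A_j+2K_j\log n+1\le6T^3A_j$. Since $h\ge8$,
$$\log|\mathcal P_{j+1}|\le T^{3h+2}\bigl(6T^3A_j+n\log n\bigr)\le T^{4h}A_j=A_{j+1}.$$

By Lemma 2.2(4), the admissible records of height $j$ and the partitions of their classes are determined by the random sets with index $i<j$. They are thus independent of $w_j$. For each such record, $w_j\cap P_j(t)$ lies in the remainder with probability less than $2^{-K_j}$. By (2), the total probability is at most
$$\sum_{j=0}^h2^{T^2A_j-K_j}\le(h+1)2^{-n}\le1/n.\qquad∎$$

### 3.2 Analysis of the Insertions

The next lemma shows that a pair that has not been lost can be added without leaving the permitted edge sets.

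**Lemma 3.2.** *Let $t\in[0,T]$. Condition on all $w_i$ and all $R_{i,t'}$ with $t'\le t$, and suppose that the run is sound up to round $t$. Let $\nu$ be a node of height $j$ that is live after round $t$ and has not lost $e$. With probability at least $1-2^{-T^2}$, some input $\xi$ fits the transcript of $\nu$ and satisfies*
$$e\in E(\xi)\subseteq\{e\}\cup\bigcup_{i\le j}\bigl(W_i(t+1)\cap P_i(t)\bigr).\tag{3}$$
*Here $P_i(t)$ are the sets given to $\nu$ in turn $t$, and the union is read as empty for $t=0$.*

*Proof.* For $t=0$, take an input whose only edge is $e$. For $t\ge1$ we use induction on $j$. By Lemma 2.2(4), the conditioning determines the first $t$ rounds, and leaves the sets $R_{i,t+1}$ fresh.

**Case 1:** $j\ge1$ and $\nu$ has not closed $e$. By Lemma 2.2(3), some active child has not lost $e$. Apply the induction hypothesis to this child, and keep the inputs of all other children. By Lemma 2.2(1), the latter have their edges in $H_j(t)$. The combined input fits and satisfies (3).

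**Case 2:** $j=0$, or $\nu$ has closed $e$. If $j\ge1$, let $s\le t$ be the first turn in which $\nu$ closed $e$. Since $\nu$ did not lose $e$ in that turn, the rank of $e$ was $j$. That is, $e\in P_j(s)$.

Hence $e\in P_j(t)$, which is also true if $j=0$. As $e$ was not lost in turn $t$, we have $e\notin L^j_\nu(t)$.

By soundness, $w_j\cap P_j(t)$ lies in a piece $\mathcal B$, and $L^j_\nu(t)=J(\mathcal B)$. Apply Lemma 2.1(2) with $R=R_{j,t+1}$. With the required probability, the class contains a seed $w'$ with
$$e\in w'\subseteq\{e\}\cup\bigl(W_j(t+1)\cap P_j(t)\bigr).$$

Run the simulator of $\nu$ for $t$ turns with seed $w'$ and the same instructions, and let $\xi$ be its current input. This execution has the same record as the actual one. By Lemma 2.2(1), $\xi$ fits the transcript of $\nu$, and $E(\xi)\subseteq H_{j-1}(t)\cup w'$.

It remains to show that $e\in E(\xi)$. For a leaf, $E(\xi)=w'$. For an internal node, the record determines which pairs are closed in each turn, and shows that no flag is raised. So in the new execution, $e$ belongs to $w'\cap P_j(s)$ and is not closed before turn $s$. It is therefore inserted in turn $s$ at the latest. ∎

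**Lemma 3.3.** *With probability at least $1-2/n$, the run is sound up to round $T$.*

*Proof.* Suppose that the run is sound up to round $t<T$. With conditional probability at least $1-n^{2h+3}2^{-T^2}$, the conclusion of Lemma 3.2 holds for all live nodes and all pairs that they have not lost.

In this event no live node raises a flag in round $t+1$. Indeed, whenever a live node tries to insert a pair, Lemma 2.2(3) supplies an active child that has not lost it. This child has made only $t$ turns, and the input given by (3) meets the requirement of Step 1.

Summing over $t$ gives probability at most $Tn^{2h+3}2^{-T^2}\le1/n$. Lemma 3.1 accounts for the atypical turns. ∎

### 3.3 Analysis of the Degrees

Let $H=\bigcup_{i\le h}(W_i(T)\cap P_i)$, where the $P_i$ have their final values. By Lemma 2.2(1), $H$ contains all edges of the final current inputs of the top nodes.

**Lemma 3.4.** *The final loads sum to at most $n^{1+2/h}$.*

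*Proof.* We have $p_{i+1}=n^{1/h}p_i$. By Lemma 2.2(2), one visit increases the total load by at most
$$2h\cdot n^{1/h}\cdot6T^{3h}K_{h-1}=24h\,n^{1+1/h}\,T^{4h^2-h+3}.$$
The initial total is $n$, there are at most $T^2$ visits, and $h\ge8$. So the final total is at most $n^{1+1/h}T^{4h^2}$. By (1), $T^{4h^2}\le n^{1/h}$. ∎

**Lemma 3.5.** *With probability at least $1-1/n$, for every $u\in V$ and $\ell\in[1,r]$, at most $3T^6\theta_\ell$ neighbors of $u$ in $H$ have final load at most $\theta_\ell$.*

*Proof.* Reveal the membership of a pair $e$ in $w_i,R_{i,1},\dots,R_{i,T}$ when $e$ enters $P_i$. By Lemma 2.2(4), the run reads only revealed memberships. Hence, conditioned on everything revealed before this entry, $e\in W_i(T)$ has probability at most $(1+T^5)p_i\le T^6p_i$.

Fix $u$ and $\theta=\theta_\ell$. Consider the entries $(e,i)$ with $u\in e$ that occur initially, or in an update in which the new load of $u$ is at most $\theta$. By the definition of the load, their values $p_i$ sum to at most $\theta$.

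Let $X$ count those entries for which $e\in W_i(T)$. As the entries are revealed, $2^X\exp(-T^6\sum p_i)$ is a supermartingale, where the count and the sum range over the entries so far. Thus $\mathbb E[2^X]\le\exp(T^6\theta)$, and
$$\Pr[X>3T^6\theta]\le\exp(T^6\theta)\cdot8^{-T^6\theta}\le\exp(-T^6).$$

Now let $uv\in W_i(T)\cap P_i$, where the final load of $v$ is at most $\theta$. If $i\ge1$, then $u$ and $v$ were alike when $uv$ entered $P_i$, so the load of $u$ was at most $\theta$ at that time. Hence $X$ counts this entry, as it does when $i=0$. A union bound over $u$ and $\ell$ completes the proof. ∎

### 3.4 Analysis of the Radius

We allow a fixed graph $E_0$ to help with domination. It will serve to make our networks connected.

**Theorem 3.6.** *Let $r\ge1$ and $h=2^{r+2}$. Let $n$ be sufficiently large, and let $T$ be an integer with $\log n\le T\le n^{1/(4h^3)}$. Let $E_0$ be a graph on $V$ of maximum degree at most $3$.*

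*No deterministic protocol on $\mathcal T(n,h)$ with $T$ rounds and $nT$-bit messages outputs, on every input $\xi$, a set that is independent in $E(\xi)$ and has a member within distance $r$ of every vertex in $E(\xi)\cup E_0$.*

*Proof.* Suppose that such a protocol exists. Fix random sets for which the conclusions of Lemmas 3.3 and 3.5 hold. Let $I$ be the output of the root in the run, and let $\xi$ combine the final current inputs of the top nodes. The protocol outputs $I$ on $\xi$, and $E(\xi)\subseteq H$.

The *history* of a vertex specifies, for each of $\theta_1,\dots,\theta_r$, the visit at which its load first exceeds this threshold, if any. There are at most $(T^2+1)^r\le T^{3r}$ histories.

Let $e=uv$, where $u$ and $v$ have the same history. Then $e\in U$ after every visit. A top node never loses a pair of rank $h$, since $p_h=1$ gives $L^h=\emptyset$. So each time a top node loses $e$, the rank of $e$ increases. This happens at most $h$ times, and thus one of the $h+1$ top nodes never loses $e$.

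By Lemma 3.2 with $t=T$, some input containing $e$ fits the transcript of this top node. Substituting it into $\xi$ leaves the output unchanged. Hence $u$ and $v$ are not both in $I$, and $|I|\le T^{3r}$.

Let $B_\ell$ be the set of vertices within distance $\ell$ of $I$ in $H\cup E_0$. By Lemma 3.4, at most $n^{1+2/h}/\theta_\ell$ vertices have load greater than $\theta_\ell$. By Lemma 3.5,
$$|B_\ell|\le(4+3T^6\theta_\ell)|B_{\ell-1}|+\frac{n^{1+2/h}}{\theta_\ell}.$$
Put $y_\ell=|B_\ell|\theta_\ell/n$. Since $\theta_{\ell-1}=\theta_\ell^2$, we get $y_0\le T^{3r}$ and $y_\ell\le4T^6y_{\ell-1}+n^{2/h}$. Therefore
$$y_r\le T^{10r}n^{2/h}\le n^{3/h}.$$
But $\theta_r=n^{4/h}$, so $|B_r|\le n^{1-1/h}<n$. The output is thus incorrect on $\xi$. ∎

### 3.5 From Trees to Power Graphs

**Theorem 3.7.** *Let $N$ be sufficiently large, let $r\ge1$ and $k\ge100r4^r$ be integers, and suppose that*
$$\tau=N^{2^{-(8r+13)}}\ge\max\{k,\log N\}.$$
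*No deterministic algorithm with at most $\tau$ rounds and messages of at most $\tau$ bits computes an $r$-ruling set of $G^k$ on every connected $N$-vertex network $G$.*

*Proof.* We turn such an algorithm into a protocol that contradicts Theorem 3.6 for radius $2r$. Set
$$h=4^{r+1},\qquad n=\lfloor N^{1/(3h)}\rfloor,\qquad T=\lfloor\tau\rfloor+1,\qquad\lambda=\lfloor(k-1)/4\rfloor-h-1.$$
We have $n\ge N^{1/(4h)}$, and so $n^{1/(4h^3)}\ge N^{1/(16h^4)}=\tau^2\ge T$. Thus (1) holds, $n$ is large, and $k\le n$. Since $k\ge25rh$ and $h\ge16$,
$$4(\lambda+h+1)+1\le k\le4(\lambda+h+2),\qquad\lambda>4r(h+2).\tag{4}$$

*The network.* Let $E_0$ be a binary tree spanning $V$, and regard it as a graph held by the root. For each node $\nu$ of $\mathcal T(n,h)$ and each $v\in V$, create a vertex $(\nu,v)$. Join it to $(\mu,v)$ for every child $\mu$ of $\nu$.

If $\nu$ is a leaf or the root, then for each ordered pair $(u,v)$ of distinct vertices attach to $(\nu,u)$ a path of $\lambda$ edges, called a *stub*. If $\nu$ holds the edge $uv$, join the free ends of the stubs for $(u,v)$ and $(v,u)$ by an edge, called a *link*.

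The *cluster* of $v$ consists of all copies of $v$ and their stubs. It is a tree of radius at most $\lambda+h+1$ around the root copy of $v$, which we call its *center*.

There are at most $n^{2h+3}k\le N$ vertices so far. Add pendant vertices to one center, as part of its cluster, to reach exactly $N$. The network is connected, and only its links depend on the input $\xi$. Fix the identifiers independently of $\xi$.

*The protocol.* Each node simulates its copies of the vertices, together with the stubs and pendant vertices attached to them. It knows all edges incident on these vertices. Exactly $n$ network edges cross each tree edge, so one protocol round with $nT$-bit messages simulates one round of the algorithm.

In one more round, the root learns the set $I$ of vertices whose clusters meet the ruling set, and outputs it.

*Correctness.* If $uv\in E(\xi)$, then by (4) every vertex of the cluster of $u$ is within distance $k$ of every vertex of the cluster of $v$. So $I$ is independent in $E(\xi)$.

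A simple path that starts at a center and uses $m\ge1$ links traverses at least $2m-1$ whole stubs. If $m\ge2r+1$, its length is at least $(4r+1)\lambda$, which exceeds $rk$ by (4). Every center is within distance $rk$ of the ruling set, and so reaches it through at most $2r$ links. Hence every $v\in V$ is within distance $2r$ of $I$ in $E(\xi)\cup E_0$. ∎

For fixed $r$ and fixed $k\ge100r4^r$, this is a polynomial lower bound. Letting $r$ grow gives the following.

**Corollary 3.8.** *Let $k\le\mathrm{polylog}\,N$. A deterministic CONGEST algorithm that computes an $r$-ruling set of $G^k$ in $\mathrm{polylog}\,N$ rounds has $r=\Omega(\log k)$. If also $k\ge\log N$, then $r>\frac19\log\log N$ for all large $N$.*

*Proof.* Let $r_0$ be the largest integer with $r_0\le\frac19\log\log N$ and $100r_04^{r_0}\le k$. Then $r_0+1=\Omega(\log k)$. For $k\ge\log N$ and large $N$, we have $r_0=\lfloor\frac19\log\log N\rfloor$.

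If $r_0=0$, then $r>r_0$ trivially. Otherwise apply Theorem 3.7 with $r_0$. Here $\tau\ge2^{2^{-13}\log^{1/9}N}$, which eventually exceeds every polylogarithm. Again $r>r_0$. ∎

## 4 Exploration-Based Algorithms

Let $\tilde G$ be an unknown graph on $V$. In an *exploration of width $x$*, the algorithm names a set $S_v\subseteq V$ for every $v$. For every $v$, it is then told $x$ neighbors of $v$ in $S_v$, or all of them if there are fewer than $x$. The algorithm must be correct for all valid answers. Between explorations it may perform any centralized computation.

The explorations of [EM20] break ties by identifiers rather than arbitrarily. This does not affect our conclusions. The first $x$ neighbors in any given ordering of $S_v$ can be found by a binary search for the longest prefix containing at most $x$ neighbors. This takes $O(\log n)$ explorations of width $x+1$. A search to depth $d$ with one source per vertex amounts to $d$ such ordered explorations.

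### 4.1 The Lower Bound

**Theorem 4.1.** *Suppose that a deterministic algorithm finds an $r$-ruling set of every $n$-vertex graph using $T\ge1$ explorations of width $x\ge1$. Then, for every integer $a\ge2$,*
$$r\ge\frac{(1-1/a)\log n}{\log\bigl(x\,(T+1)^{a+1}(\log n+2)\bigr)}.$$

*Proof.* Put $q=(T+1)^a$ and $D=qxT$. The adversary gradually declares pairs to be edges or non-edges. Every declared edge has an *owner* and a *target*. The *level* of a vertex is $\lfloor d/D\rfloor$, where $d$ is the number of edges of which it is the target.

Given an exploration, the adversary repeats the following step for as long as possible. It finds a vertex $v$ with fewer than $x$ declared neighbors in $S_v$, and a vertex $u\in S_v\setminus\{v\}$ such that $uv$ is undecided and the level of $u$ is at most that of $v$. It declares $uv$ an edge with owner $v$ and target $u$.

Then, for each $v$ that still has fewer than $x$ declared neighbors in $S_v$, it declares all undecided pairs between $v$ and $S_v$ to be non-edges. It answers with declared edges. The answers are valid for every graph that respects the declarations.

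Each vertex owns at most $xT$ edges. Let $n_j$ be the number of vertices of final level at least $j$. A vertex that reaches level $j+1$ became the target of $D$ edges while at level $j$, and their owners had level at least $j$. Thus $Dn_{j+1}\le xTn_j$, and $n_j\le n/q^j$.

All levels are therefore at most $\log_qn$. The maximum degree $\Delta$ of the graph of declared edges satisfies
$$\Delta+1\le xT+(\log_qn+1)D\le x(T+1)^{a+1}(\log n+2).$$

The *history* of a vertex specifies, for each positive level, the exploration in which the vertex reaches it, if any. There are at most $(T+1)^{\log_qn}=n^{1/a}$ histories.

The endpoints of a declared non-edge have different levels at the end of some exploration. So two vertices with the same history are adjacent in some graph that respects the declarations. The output therefore has at most $n^{1/a}$ vertices.

The output must also rule the graph of declared edges. Hence $n\le n^{1/a}(\Delta+1)^r$. ∎

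### 4.2 The Upper Bound

**Theorem 4.2.** *For every integer $r\ge1$, an $r$-ruling set can be found deterministically with $r$ explorations of width $x=\lceil n^{1/r}(1+\ln n)\rceil$.*

*Proof.* Let $V_0=V$. In stage $j\in[0,r-1]$, every $v\in V_j$ asks for $x$ neighbors in $V_j$. Call $v$ *light* if it receives fewer than $x$.

Let $V_{j+1}\subseteq V_j$ be a greedy hitting set for the lists received by the other vertices of $V_j$. If there are no such lists, it is empty. Otherwise $|V_j|>x$, and each greedy choice hits at least an $x/|V_j|$ fraction of the remaining lists. In both cases,
$$|V_{j+1}|\le(1+\ln n)|V_j|/x.\tag{5}$$
So $|V_{r-1}|\le n^{1/r}\le x$, and all vertices of $V_{r-1}$ are light.

Let $L$ be the set of vertices that are light in some stage. A vertex of $V_j$ is light or has a neighbor in $V_{j+1}$. Hence every vertex is within distance $r-1$ of $L$.

All edges inside $L$ are known. Indeed, if $u$ and $v$ are light in stages $i\le j$, respectively, then $v\in V_i$, and $u$ received all its neighbors in $V_i$. Output a maximal independent set of $\tilde G[L]$. ∎

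**Corollary 4.3.** *For deterministic algorithms with polylogarithmically many explorations, the optimal radius is $\Theta(\log n/\log\log n)$ at polylogarithmic width. At width $\tilde O(n^\rho)$, for constant $0<\rho<1$ and large $n$, it is exactly $\lceil1/\rho\rceil$.*

*Proof.* The upper bounds are Theorem 4.2 with $r=\lceil\log n/\log\log n\rceil$ and $r=\lceil1/\rho\rceil$. The first lower bound is Theorem 4.1 with $a=2$. For the second, that theorem gives $r\ge(1-1/a)/(\rho+o(1))$. This exceeds $\lceil1/\rho\rceil-1$ for a sufficiently large constant $a$. ∎

# Appendix

## A Partitioning a Class

We use the following standard form of the theorem of Frankston, Kahn, Narayanan and Park [FKNP21], which sharpens a result of [ALWZ21].

**Spread Lemma.** *There is an absolute constant $c_0$ with the following property. Let $X$ be a finite set with $|X|\ge2$. Let $\mathbf A$ be a random subset of $X$ such that $\Pr[Y\subseteq\mathbf A]\le q^{|Y|}$ for every $Y\subseteq X$. Then, with probability at least $1/2$, a $(c_0q\log|X|)$-sample of $X$ contains a set from the support of $\mathbf A$.*

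*Proof of Lemma 2.1.* Start with $\mathcal A'=\mathcal A$. While $\mu_p(\mathcal A')\ge2^{-K}$, choose an inclusion-maximal set $Z\subseteq P$ for which the family $\mathcal B=\{w\in\mathcal A':Z\subseteq w\}$ satisfies
$$\mu_p(\mathcal B)\ge(2p)^{|Z|}\mu_p(\mathcal A').\tag{6}$$
The empty set satisfies (6), so $Z$ exists. Make $\mathcal B$ a piece and remove it from $\mathcal A'$. What is left at the end is the remainder.

Since $\mu_p(\mathcal B)\le p^{|Z|}$, inequality (6) gives $|Z|\le K$. No set $Z$ is chosen twice. So there are at most $(|P|+1)^K\le n^{2K}$ pieces.

Fix a piece, and let $\mathbf w$ have distribution $\mu_p$ conditioned on $\mathcal B$. By the maximality of $Z$,
$$\Pr[Y\subseteq\mathbf w]\le(2p)^{|Y|}\qquad\text{for all }Y\subseteq P\setminus Z.\tag{7}$$
Define
$$J(\mathcal B)=\{e\in P:\Pr[e\in\mathbf w]<p/2\}.$$
This set is disjoint from $Z$, and it is empty if $p=1$.

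Suppose that $p<1$, and let $\mu'$ be $\mu_p$ conditioned on containing $Z$. By (6), $\mu'(\mathcal B)\ge2^{-K}$. So the relative entropy of $\mathbf w$ with respect to $\mu'$ is at most $K\ln2$.

As $\mu'$ is a product measure, this relative entropy is at least the sum of the relative entropies of the coordinates. A coordinate outside $Z$ with mean $q<p/2$ contributes at least $(p-q)^2/(2p)\ge p/8$. Hence $|J(\mathcal B)|\le8K\ln2/p\le6K/p$, which proves item 1.

For item 2, let $e\in P\setminus J(\mathcal B)$. Condition $\mathbf w$ on containing $e$, and let $\mathbf A=\mathbf w\setminus(Z\cup\{e\})$. If $e\notin Z$, then by (7) every nonempty $Y\subseteq\Pi$ satisfies
$$\Pr[Y\subseteq\mathbf A]\le\frac{(2p)^{|Y|+1}}{p/2}\le(8p)^{|Y|}.$$
If $e\in Z$, the bound $(8p)^{|Y|}$ follows directly from (7).

We have $8c_0\log|\Pi|\le T^2$. So a $(T^4p)$-sample $R$ of $\Pi$ stochastically dominates the union of $T^2$ independent $(8c_0p\log|\Pi|)$-samples.

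By the Spread Lemma, with probability at least $1-2^{-T^2}$ there is $w'\in\mathcal B$ with $e\in w'\subseteq Z\cup R\cup\{e\}$. Every $w\in\mathcal B$ contains $Z$, so item 2 follows. ∎

## B Streams with Repeated Edges

Theorem 3.6 also applies to streams in which an edge may appear many times. There its bound on the radius is tight up to a constant factor.

**Theorem B.1.** *Consider deterministic algorithms for $r$-ruling sets in $n$-vertex edge streams with repetitions.*

1. *For fixed $r$ and large $n$, let $T=\lfloor n^{2^{-(3r+8)}}\rfloor$. No such algorithm uses at most $T$ passes and $nT$ bits of memory, even on streams of length $n^{O(2^r)}$.*
2. *With polylogarithmically many passes and $\tilde O(n)$ bits of memory, the optimal radius on streams of quasi-polynomial length is $\Theta(\log\log n)$.*

*Proof.* Concatenate the graphs of the leaves of $\mathcal T(n,2^{r+2})$ in the order of their visits. One protocol round simulates one pass, by carrying the memory state around the tree. Theorem 3.6 with $E_0=\emptyset$ gives item 1. Taking $r=\lfloor\frac14\log\log n\rfloor$ gives the lower bound in item 2.

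For the upper bound, run the algorithm of Theorem 4.2 with one pass per stage, until $V_j$ is empty. In stage $j$, store up to $x_j=\lceil2(1+\ln n)n/|V_j|\rceil$ distinct neighbors in $V_j$ for each vertex of $V_j$. This takes $O(n\log n)$ words per stage.

By (5), $|V_{j+1}|/n\le\frac12(|V_j|/n)^2$. So there are at most $\log\log n+O(1)$ stages, and the radius is at most the number of stages. ∎
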